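\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\LARGE\bf An Exact Computation Algorithm for the Channel\\[2mm]
Capacity and Its Equivalence to PosSLP}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The capacity of a discrete memoryless channel is the radius of a smallest enclosing ball for the Kullback-Leibler divergence. We study two exact questions about a channel with rational transition probabilities: whether its capacity exceeds a given rate, and which input symbols are used to achieve it. We first construct a rational recurrence formula whose number of correct digits doubles at every step, for every channel. It answers both questions in polynomially many arithmetic operations, without enumerating subsets of symbols. We then prove that both questions are polynomial-time equivalent to PosSLP, the problem of deciding the sign of an integer given by a straight-line program. Hardness holds for channels in general position and for the fixed rate of one bit. For channels that send each input to one of $k$ equiprobable outputs, the used symbols can be found in polynomial time if $k=2$, while the problem is equivalent to PosSLP if $k=3$. The corresponding Euclidean questions are solvable in polynomial time. Thus, unless PosSLP is in P, the analogy between the two problems does not extend to exact computation.
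\end{abstract}

\section{Introduction}
The center of the SEB (smallest enclosing ball) of $P^1,\dots,P^n\in\mathbb R^d$ minimizes the largest squared distance to these points. Now let the $P^i$ be the output distributions of a channel $\Phi=(P^1,\dots,P^n)$, and replace the squared distance by the Kullback-Leibler divergence. The optimal value becomes the channel capacity \cite{CK}:
\begin{align}
C=\max_{\bm\lambda\in\Delta^n}I(\bm\lambda)=\min_{Q\in\Delta^d}\max_{1\le i\le n}D(P^i\|Q).\label{eq:C}
\end{align}
Here $\Delta^n$ is the probability simplex and $I$ is the mutual information. The minimizer $Q^*$ is unique, and the capacity-achieving input distributions are barycentric coordinates of $Q^*$.

In both problems the main difficulty is to decide which points have a positive barycentric coordinate. Nakagawa and Takei \cite{NT} drop a point as soon as its coordinate in their recurrence becomes negative, and they show that this can drop a point that is needed. In the Euclidean case a correct decision is possible in polynomial time, because the SEB is a convex quadratic program \cite{KTK}. We determine the cost of a correct decision for channels.

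\subsection{Exact Computation in this Study}
Following \cite{NTHW}, we divide the input symbols into three types. Our definition allows several optimal input distributions. Symbol $i$ is of
\begin{itemize}
\item {\it type I} if $\lambda^*_i>0$ for some capacity-achieving $\bm\lambda^*$,
\item {\it type II} if $D(P^i\|Q^*)=C$ but $i$ is not of type I,
\item {\it type III} if $D(P^i\|Q^*)<C$.
\end{itemize}
We consider the following problems for channels with rational entries written in binary. Information is measured in bits.
\begin{itemize}
\item[(P1)] Given $\Phi$ and a rational number $r$, find the sign of $C-r$.
\item[(P2)] Given $\Phi$ and $i$, find the type of $i$.
\item[(P3)] Given two channels, find the sign of the difference of their capacities.
\end{itemize}

An {\it arithmetic operation} is one of $+,-,\times,\div$ or a comparison of two rational numbers, counted at unit cost. {\it Polynomial time} always refers to bit operations on a Turing machine.

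An SLP (straight-line program) starts from the constant 1 and applies $+,-,\times$ to earlier results. PosSLP is the problem of deciding whether the last result is positive \cite{ABKM}. The languages decidable in polynomially many arithmetic operations are exactly those decidable in polynomial time with a PosSLP oracle \cite{ABKM}. They include the comparison of a sum of square roots with an integer. PosSLP is not known to lie in P, or even in NP.

\subsection{Achievements of this Study}
Our main result is the following.

\begin{theorem}\label{th:main}
For every rational channel, (P1), (P2) and (P3) can be solved in a number of arithmetic operations polynomial in the input length. Each of the three problems is polynomial-time Turing equivalent to PosSLP.
\end{theorem}

The proof has three parts.

- Algorithm (Theorems \ref{th:conv} and \ref{th:exact}): We give a recurrence formula that determines every component of $Q^*$ with relative error $O(2^{-2^N})$ after $N$ steps. Its initial vector and each of its steps cost polynomially many arithmetic operations. We assume no rank condition, no uniqueness of $\bm\lambda^*$, and no lower bound on the components of $Q^*$.

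- Hardness in general position (Theorem \ref{th:hard}): An SLP with value $Z$ can be turned into a channel with linearly independent columns such that $\sgn(C-1)=\sgn Z$. It can also be turned into one in which a given symbol is of type I, II or III according as $Z>0$, $Z=0$ or $Z<0$.

- Hardness without large numbers (Theorem \ref{th:three}): (P2) and (P3) remain hard when every transition probability is $0$ or $1/3$. When every transition probability is $0$ or $1/2$, (P2) is solvable in polynomial time.

In particular, even one correct dropping step is PosSLP-hard (Corollary \ref{cor:drop}). The intermediate numbers in our algorithm can have exponentially many digits. By Theorem \ref{th:main}, removing this feature would put PosSLP in P.

\section{Previous Research}
Muroga \cite{Mur} solves the Lagrange equations for (\ref{eq:C}) and removes symbols when negative probabilities appear. In the worst case this examines exponentially many subsets. Nakagawa, Watabe and Sabu \cite{NWS} take the identification of the used symbols as their main subject, and transfer a projection algorithm from the SEB to channels. It is proved correct for very few points and for special sign patterns, and is heuristic otherwise. Hayashi \cite{Hay} gives an algorithm without iteration under rank and sign conditions. When $n>d$, he applies it to $\binom nd$ subsets or to a subset guessed numerically.

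The Arimoto-Blahut algorithm \cite{Ari,Bla}, dual smoothing \cite{SSEL} and the ellipsoid method approximate $C$. They do not decide the exact questions above. The types also govern the speed of the Arimoto-Blahut algorithm, whose slow convergence is caused by type II symbols \cite{NTHW}. Boche, Schaefer and Poor \cite{BSP} show that an optimal input distribution is not computable when the channel is given by computable real numbers. That obstruction does not apply to rational input. Beigi and Shor \cite{BS} prove NP-hardness for the Holevo capacity of a quantum channel, which involves a nonconvex optimization. To our knowledge, the complexity of (P1)--(P3) has not been determined before.

Several ideas in our proofs come from other work. The dual problem below is the geometric program of Chiang and Boyd \cite{CB}. Our stability lemmas use the decomposition technique of \cite{CGST,HS}. Combining Newton's method with a root separation bound is the standard way to reach PosSLP \cite{ABKM,ESY}. Simulating an SLP by averages and products, or by very small numbers, appears in \cite{EY,EY2,TV}. Extra inputs that symmetrize the output are used in \cite{BS}.

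Two difficulties are particular to the present problem. The convergence proof must be independent of the sizes of the output probabilities. The hardness proof must make a circuit evaluate itself inside a concave maximization, where every later gate acts back on the earlier ones.

\section{Formulation of Exact Capacity Problem}
We write $\log$ for $\log_2$, $H$ for entropy, $h$ for binary entropy, $(\cdot,\cdot)$ for the inner product, and $\|\cdot\|$ for the maximum norm. The input length is $L$. We assume that $d\ge2$ and that every output has positive probability under some input. Then $Q^*_j>0$ for all $j$.

For probability vectors, general position (the {\it rank condition} of \cite{NT}) is the same as linear independence of $P^1,\dots,P^n$.

\subsection{Dual Problem}
Let $m\le2^L$ be a common denominator of the entries of $\Phi$. We define
\[
a^i\triangleq mP^i\in\mathbb Z^d,\qquad z^{a}\triangleq\prod_jz_j^{a_j},\qquad B_i\triangleq(P^i)^{a^i},\qquad b_i\triangleq\ln B_i,
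\]
with $0^0=1$. For $z>0$ and $S=\sum_jz_j$, we have
\[
\log(z^{a^i}/B_i)=m\{\log S-D(P^i\|z/S)\}.
\]
Put $z^*\triangleq2^CQ^*$. By (\ref{eq:C}), $y^*\triangleq\ln z^*$ is the unique solution of
\begin{align}
\text{minimize }\sum_{j=1}^de^{y_j}\quad\text{subject to }(a^i,y)\ge b_i,\ i=1,\dots,n.\label{eq:dual}
\end{align}
The optimal value is $2^C$. Constraint $i$ is tight at $y^*$ if and only if $i$ is of type I or II. By the Kuhn-Tucker condition for the capacity \cite{Gal}, the solutions of
\begin{align}
z>0,\quad\bm\mu\ge0,\quad z=\Phi\bm\mu,\quad z^{a^i}\ge B_i,\quad\mu_i(z^{a^i}-B_i)=0\quad(i=1,\dots,n)\label{eq:KT}
\end{align}
are exactly the pairs $(z^*,2^C\bm\lambda^*)$ with $\bm\lambda^*$ capacity-achieving.

We have $y^*_j\le\ln d$ and $b_i\ge-m\ln d$. A constraint with $a^i_j\ge1$ then gives $y^*_j\ge-2m\ln d$. Hence
\begin{align}
\|y^*\|\le2m\ln d.\label{eq:box}
\end{align}

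\subsection{Example: A Used Symbol with Extremely Small Probability}
\begin{example}\label{ex:tiny}\rm
Let $P^1=(1,0,0)$, $P^2=(0,1,0)$ and $P^3=(\frac{1-\delta}2,\frac{1-\delta}2,\delta)$, where $\delta=2^{-p}$. Then (\ref{eq:KT}) is solved by
\[
\mu_3=\Big(\frac{1-\delta}2\Big)^{(1-\delta)/\delta},\qquad\mu_1=\mu_2=1-\frac{1-\delta}2\mu_3,\qquad z=(1,1,\delta\mu_3).
\]
Symbol 3 is of type I, but $\lambda^*_3\le2^{1-2^p}$. So a polynomial number of digits of $\bm\lambda^*$ does not reveal the types. Also, the Hessian of the objective in (\ref{eq:dual}) has a doubly exponential condition number at $y^*$.
\end{example}

\subsection{Known Results Used Below}
\begin{itemize}
\item[(F1)] (Cui, Li and Miao \cite{CLM}, extending \cite{Tar,Veg}.) A separable convex quadratic or linear function with rational coefficients can be minimized exactly over $\{Ax=b,\ x\ge0\}$, where $A$ is an integer matrix. The number of arithmetic operations is polynomial in the encoding length of $A$ alone.

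\item[(F2)] (Ellipsoid method \cite[Section 4.3]{GLS}.) Suppose that a convex function on a rational box has a given Lipschitz constant and can be evaluated to any precision in polynomial time. Then a rational point whose value is within $2^{-p}$ of the minimum can be found in time polynomial in $p$ and the encoding length of these data.

\item[(F3)] (Quantifier elimination \cite[Theorem 14.16]{BPR} and Cauchy's root bound.) Let a point or a compact interval in $\mathbb R$ be defined by an existential formula in $k$ variables. Let its polynomials have degree at most $D\ge2$ and integer coefficients of at most $\tau$ bits. Then each nonzero endpoint has absolute value at least $2^{-\tau D^{O(k)}}$.

\item[(F4)] (Hoffman's bound; see \cite[Theorem 10.5]{Sch}.) Let $Ax\le b$ be feasible, with $A$ rational of encoding length $l$. A point violating each inequality by at most $\epsilon$ is within $2^{\poly(l)}\epsilon$ of a solution.
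\end{itemize}

\section{On Stability of Minimizers}
Put $\Lambda\triangleq m^d$. In this section a {\it row} is one of the vectors $a^i$ or a signed unit vector. The bounds below depend on $\Lambda$ but not on the curvature of the objective.

\begin{lemma}\label{le:dec}
Every $v\in\mathbb R^d$ is a sum of at most $d$ nonzero vectors $c$ with the following property. For every row $a$, either $(a,c)=0$, or $(a,c)$ has the sign of $(a,v)$ and
\[
\|c\|/\Lambda\le|(a,c)|\le|(a,v)|.
\]
\end{lemma}
\pf Consider the vectors $c$ such that each $(a,c)$ is zero or has the sign of $(a,v)$. They form a pointed polyhedral cone containing $v$. Hence $v$ is a sum of at most $d$ vectors on extreme rays. The upper bound follows because no cancellation occurs in this sum.

An extreme ray is annihilated by $d-1$ independent rows, each of $\ell_1$-norm at most $m$. By Cramer's rule it contains a nonzero integer vector of norm at most $\Lambda$. This gives the lower bound. \qed

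\begin{lemma}\label{le:lip}
Let $f(x)=\sum_jf_j(x_j)$, with each $f_j$ differentiable and strictly convex. Consider the constraints $(a,x)\ge\beta_a$, where $a$ ranges over a fixed family of rows. If $x$ and $x'$ minimize $f$ for the right-hand sides $\beta$ and $\beta'$, then $\|x-x'\|\le d\Lambda\|\beta-\beta'\|$.
\end{lemma}
\pf Put $\delta=\|\beta-\beta'\|$ and decompose $x'-x$ by Lemma \ref{le:dec}. Suppose that a summand satisfies $\|c\|>\Lambda\delta$. If $(a,c)<0$, then
\[
(a,x)\ge(a,x')+|(a,c)|>\beta'_a+\delta\ge\beta_a.
\]
So $c$ is a feasible direction at $x$. In the same way, $-c$ is a feasible direction at $x'$. Thus $(\nabla f(x')-\nabla f(x),c)\le0$.

However, each nonzero $c_j$ has the sign of $x'_j-x_j$, so this inner product is positive. Therefore every summand has norm at most $\Lambda\delta$. \qed

\begin{lemma}\label{le:newton}
Let $w_1,\dots,w_d>0$ be arbitrary. Suppose that $x$ minimizes $\sum_jw_j(1+x_j)^2$ and $x^*$ minimizes $\sum_jw_je^{x_j}$, both under the constraints $(a^i,x)\ge\beta_i$. If $\|x^*\|\le\epsilon\le1$, then $\|x-x^*\|\le d^2\Lambda^2\epsilon^2$.
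\end{lemma}
\pf Let $c$ be a summand of $x^*-x$ in Lemma \ref{le:dec}. Both $x+c$ and $x^*-c$ are feasible, so
\[
\sum_jw_j(1+x_j)c_j\ge0\ge\sum_jw_je^{x^*_j}c_j.
\]
Since $|e^t-1-t|\le t^2$ for $|t|\le1$, we obtain
\[
\sum_jw_j(x^*_j-x_j)c_j\le\epsilon^2\sum_jw_j|c_j|.
\]
Let $w$ be the largest weight on the support of $c$. Each term on the left is at least $w_jc_j^2$, so the left-hand side is at least $w\|c\|^2/\Lambda^2$. The right-hand side is at most $\epsilon^2dw\|c\|$. Hence $\|c\|\le d\Lambda^2\epsilon^2$, and we sum over $c$. \qed

\section{Recurrence Formula and Exact Algorithm}
\subsection{Recurrence Formula for $z^N$}
For a positive vector $z^N$, we define
\begin{align}
\rho_i&\triangleq(z^N)^{a^i}/B_i,\quad i=1,\dots,n,\label{eq:rec1}\\
\xi&\triangleq\arg\min\Big\{\sum_jz^N_j\xi_j^2\ \Big|\ (a^i,\xi)\ge m+1-\rho_i,\ i=1,\dots,n\Big\},\label{eq:rec2}\\
z^{N+1}_j&\triangleq z^N_j\xi_j,\quad j=1,\dots,d.\label{eq:rec3}
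\end{align}
The powers in (\ref{eq:rec1}) are computed by repeated squaring. Since $a^i\ge0$ and $a^i\neq0$, problem (\ref{eq:rec2}) is feasible and its solution is nonnegative. After adding slack variables, (F1) applies. Thus one step costs $\poly(L)$ arithmetic operations.

\begin{remark}\rm
The Lagrange dual of (\ref{eq:rec2}) maximizes a linear function of $\bm\mu\ge0$ minus a multiple of $\sum_j(\Phi\bm\mu)_j^2/z^N_j$. This has the form of the function $J$ that describes the SEB in \cite{NT}, with the Euclidean metric replaced by the Fisher metric at $z^N$.
\end{remark}

\subsection{Analysis for Convergence of Recurrence Formula}
Put $K\triangleq6d^2\Lambda^3$ and $\epsilon_N\triangleq\|\ln z^N-y^*\|$.

\begin{theorem}\label{th:conv}
A positive rational vector $z^0$ with $\epsilon_0\le1/(2K)$ can be computed in $\poly(L)$ arithmetic operations. For any such $z^0$, all $z^N$ are positive and
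\[
\epsilon_N\le2^{-2^N}/K,\qquad N=0,1,\dots.
\]
\end{theorem}

The initial vector must be accurate even in components as small as those of Example \ref{ex:tiny}. We obtain it from the following lemma.

\begin{lemma}\label{le:init}
A rational vector $\widehat y$ with $\|\widehat y-y^*\|\le2^{-p}$ can be computed in time polynomial in $L$ and $p$.
\end{lemma}
\pf Put $\eta=2^{-p}/(d^2\Lambda)$ and $\zeta=\eta^2/(13d)$. We fix the coordinates one at a time. Let $J$ be the set of coordinates not yet fixed. We maintain that (\ref{eq:dual}) is feasible with $y_j=\widehat y_j$ for $j\notin J$, and that its minimizer $y^\circ$ satisfies
\begin{align}
\|y^\circ-y^*\|\le(d-|J|)d\Lambda\eta.\label{eq:inv}
\end{align}
A minimizer exists because the feasible sublevel sets are bounded, by the argument for (\ref{eq:box}).

The constraints that involve no coordinate of $J$ already hold. Let $t(y)\ge0$ be the largest violation of the other constraints, and define
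\[
S(y)\triangleq\sum_{j\in J}e^{y_j},\qquad\psi(y)\triangleq\ln S(y)+2t(y).
\]
Adding $t(y)$ to all coordinates in $J$ makes $y$ feasible. Therefore $\psi(y)\ge\ln S(y^\circ)+t(y)$, with equality at $y^\circ$.

The function $\psi$ is convex and $(2m+1)$-Lipschitz. It can be evaluated to any precision in polynomial time, after subtracting $\max_{j\in J}y_j$ inside the exponentials. By (\ref{eq:box}) and (\ref{eq:inv}), $\|y^\circ\|\le2md+1$. So (F2) gives a point $y'$ in this box with $\psi(y')\le\ln S(y^\circ)+\zeta$. We may round $y'$ to a grid fixed in advance, so that the bit lengths do not grow between rounds.

We have $t(y')\le\zeta$. Adding $\zeta$ to the coordinates in $J$ therefore gives a feasible $y$ with $S(y)\le e^{2\zeta}S(y^\circ)$. Choose $j\in J$ with $y_j$ largest, and put $\tau=y^\circ_j-y_j$. Optimality of $y^\circ$ gives $\sum_{k\in J}e^{y^\circ_k}(y_k-y^\circ_k)\ge0$. Hence
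\[
2\zeta S(y)\ge S(y)-S(y^\circ)\ge\sum_{k\in J}\big\{e^{y_k}-e^{y^\circ_k}-e^{y^\circ_k}(y_k-y^\circ_k)\big\}\ge\frac{S(y)}d(1-e^\tau+\tau e^\tau).
\]
If $|\tau|\ge\eta$, the last bracket is at least $\eta^2/6>2d\zeta$. Thus $|\tau|<\eta$.

We fix $\widehat y_j=y_j$. The new problem is feasible, since $y$ is feasible for it. Fixing this coordinate at $y^\circ_j$ instead would leave $y^\circ$ optimal. By Lemma \ref{le:lip}, the minimizer therefore moves by at most $d\Lambda\eta$, which preserves (\ref{eq:inv}). After $d$ rounds the minimizer is $\widehat y$. \qed

\noindent{\bf Proof of Theorem \ref{th:conv}:} Take $\widehat y$ within $1/(4K)$ of $y^*$, and let $s$ be the least integer with $2^s\ge2md+1$. Compute rationals $t_j>0$ with $|\ln t_j-2^{-s}\widehat y_j|\le2^{-s}/(4K)$. Then $z^0_j=t_j^{2^s}$ is obtained by $s$ squarings, and $\epsilon_0\le1/(2K)$.

Now suppose that $\epsilon=\epsilon_N\le1/K$. The vector $x^*=y^*-\ln z^N$ minimizes $\sum_jz^N_je^{x_j}$ subject to $(a^i,x)\ge-\ln\rho_i$. The vector $x=\xi-\bm1$ minimizes $\sum_jz^N_j(1+x_j)^2$ subject to $(a^i,x)\ge\beta_i\triangleq1-\rho_i$. Note that $\beta_i\le-\ln\rho_i$.

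Put $\beta'_i=-\ln\rho_i$ if constraint $i$ is tight at $y^*$, and $\beta'_i=\beta_i$ otherwise. Only slack constraints have been relaxed, so $x^*$ is still optimal for the right-hand side $\beta'$. For a tight constraint we have $|\ln\rho_i|=|(a^i,x^*)|\le m\epsilon\le1$. Hence $\|\beta-\beta'\|\le m^2\epsilon^2$.

Apply Lemma \ref{le:newton} with $\beta'$, and then Lemma \ref{le:lip} to the quadratic objective. We obtain
\[
\|x-x^*\|\le(d^2\Lambda^2+d\Lambda m^2)\epsilon^2\le2d^2\Lambda^3\epsilon^2.
\]
In particular, $\|x\|\le2\epsilon\le1/2$. So $z^{N+1}>0$ and $|\ln(1+x_j)-x_j|\le4\epsilon^2$. Therefore $\epsilon_{N+1}\le K\epsilon_N^2$, and the theorem follows by induction. \qed

\subsection{Computational Complexity of Exact Decision}
\begin{theorem}\label{th:exact}
(P1), (P2) and (P3) can be solved in $\poly(L)$ arithmetic operations, and hence in polynomial time with a PosSLP oracle.
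\end{theorem}
\pf In (P1) we may assume that $r=r_1/r_2\in[0,d]$, with integers $r_1\ge0$ and $r_2>0$. The answers are determined by the signs of the numbers
\begin{align}
\Big(\sum_jz^*_j\Big)^{r_2}-2^{r_1},\qquad\sum_jz^*_j-\sum_jz'^*_j,\qquad\frac{(z^*)^{a^i}}{B_i}-1,\qquad\max\mu_i.\label{eq:four}
\end{align}
Here $z'^*$ belongs to the second channel in (P3), and the maximum is over the solutions of (\ref{eq:KT}).

Each number in (\ref{eq:four}) is an endpoint of a point or compact interval defined by one or two copies of (\ref{eq:KT}) and one more equation. There are $O(L)$ variables. The degrees and the bit lengths of the coefficients are at most $2^{\poly(L)}$. By (F3), each number is zero or has absolute value at least $\delta=2^{-2^q}$, for a fixed polynomial $q=q(L)$. We compute $\delta$ by $q$ squarings. It now suffices to approximate each number within $\delta/3$.

For the first three numbers we substitute $z^N$ for $z^*$. The error is at most $2^{2^{\poly(L)}}\epsilon_N$, so $N=\poly(L)$ suffices by Theorem \ref{th:conv}. This solves (P1) and (P3), and determines the set $T$ of tight constraints.

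For the fourth number, note that $\|z^N-z^*\|\le2^{-2^N}$. Using (F1), we solve the linear program
\[
\max\big\{\mu_i\ \big|\ \bm\mu\ge0,\ \mu_k=0\ (k\notin T),\ \|\Phi\bm\mu-z^N\|\le2^{-2^N}\big\}.
\]
Every $\bm\mu$ that solves (\ref{eq:KT}) is feasible. Conversely, by (F4), every feasible point is within $2^{\poly(L)}2^{-2^N}$ of such a $\bm\mu$. So $N=\poly(L)$ again suffices.

Finally, every intermediate number is a quotient of two integers given by SLPs of polynomial length. Each comparison therefore takes a constant number of PosSLP queries. \qed

\section{Hardness under the Rank Condition}
\begin{theorem}\label{th:hard}
From an SLP with value $Z$, we can construct in polynomial time two rational channels satisfying the rank condition such that:
\begin{itemize}
\item[(a)] the capacity of the first satisfies $\sgn(C-1)=\sgn Z$;
\item[(b)] a specified input of the second is of type I, II or III according as $Z>0$, $Z=0$ or $Z<0$.
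\end{itemize}
\end{theorem}

For the proof we construct a sum of entropies whose maximizer evaluates the SLP, but whose maximum is a known integer. We then realize this sum as a mutual information.

\subsection{Circuits of Coins}
A {\it coin circuit} has gates $g=1,\dots,G$. Gate $g$ has predecessors $g_1,g_2,g_3\in\{0,\dots,g-1\}$ and a nonconstant function $f_g:\{0,1\}^3\to\{0,1\}$. Put $p_0=1/2$. Let $\nu_g$ be the law of three independent bits with means $p_{g_1},p_{g_2},p_{g_3}$, and put $p_g\triangleq\nu_g(f_g=1)$.

\begin{lemma}\label{le:coin}
From an SLP with value $Z$, we can construct in polynomial time a coin circuit with all $p_g\in[1/4,3/4]$, with $p_G\in[3/8,5/8]$, and with $\sgn(p_G-1/2)=\sgn Z$.
\end{lemma}
\pf Write $v_g=2p_g-1$, so that $v_0=0$. The OR of two fair bits gives $v=1/2$. Negation gives $-v$, the equality function gives $vv'$, and selection by a fair bit gives $(v+v')/2$. These operations preserve $|v|\le1/2$.

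We represent each integer of the SLP as a quotient $v/w$ of gate values with $w>0$. We start from $1=(1/2)/(1/2)$ and use
\[
\frac vw\cdot\frac{v'}{w'}=\frac{vv'}{ww'},\qquad\frac vw\pm\frac{v'}{w'}=\frac{(vw'\pm v'w)/2}{(ww'+0)/2}.
\]
The last gate averages the final numerator with $0$. \qed

\subsection{Function $U(X)$}
Let $k_{g'g}$ be the number of $l\in\{1,2,3\}$ with $g'_l=g$. For $g=G,G-1,\dots,1$, we define integers
\begin{align}
\alpha_g\triangleq1+2\sum_{g'>g}k_{g'g}\alpha_{g'}\le7^{G-g}.\label{eq:alpha}
\end{align}
Let $E_g\triangleq\{(s,s')\in\{0,1\}^3\times\{0,1\}^3\mid f_g(s)=f_g(s')\}$. Our variable is $X=(X^1,\dots,X^G)$, where $X^g$ is a probability distribution on $E_g$. We define
\begin{align*}
\pi_g(X)&\triangleq\alpha_g\,\mathbb E_{X^g}[f_g(s)]-\sum_{g'>g}\alpha_{g'}\,\mathbb E_{X^{g'}}\Big[\sum_{l:\,g'_l=g}(s_l+s'_l)\Big],\\
U(X)&\triangleq\sum_{g=1}^G\alpha_gH(X^g)+\sum_{g=1}^Gh(\pi_g(X)).
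\end{align*}
The functions $\pi_g$ are affine. We call the numbers $X^g(s,s')$, $\pi_g$, $1-\pi_g$, $(3\pi_G-1)/4$ and $(1-\pi_G)/4$ the {\it atoms} of $X$. Let $\mathcal D$ be the convex set on which all atoms are positive. The function $U$ is strictly concave on $\mathcal D$.

We now define $X^*$ by
\[
X^{*g}(s,s')\triangleq\frac{\nu_g(s)\nu_g(s')}{\nu_g(f_g=f_g(s))}.
\]
That is, we draw the output of gate $g$, and then draw two conditionally independent inputs that produce this output.

\begin{lemma}\label{le:U}
We have $\pi_g(X^*)=p_g$, and all atoms of $X^*$ are at least $2^{-12}$. The derivative of $U$ vanishes at $X^*$, and the maximum of $U$ on $\mathcal D$ is the integer
\[
U^*\triangleq U(X^*)=2\sum_{g=1}^Gk_{g0}\alpha_g.
\]
\end{lemma}
\pf Under $X^{*g}$, both $s$ and $s'$ have law $\nu_g$. Hence (\ref{eq:alpha}) gives $\pi_g(X^*)=p_g$. The bound on the atoms follows from Lemma \ref{le:coin}.

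Put $x_g=\log\frac{p_g}{1-p_g}$. Then $x_0=0$, $h'(p_g)=-x_g$, and
\begin{align}
\log X^{*g}(s,s')=\sum_{l=1}^3x_{g_l}(s_l+s'_l)-x_gf_g(s)+\text{const}_g.\label{eq:logX}
\end{align}
Let $Y$ be a direction in which the entries of each $Y^g$ sum to zero. The derivative of $U$ at $X^*$ in this direction is
\[
\sum_g\alpha_g\sum_{(s,s')\in E_g}Y^g(s,s')\Big\{-\log X^{*g}(s,s')+\sum_{l=1}^3x_{g_l}(s_l+s'_l)-x_gf_g(s)\Big\}.
\]
It vanishes by (\ref{eq:logX}). Finally, the chain rule for entropy gives
\[
H(X^{*g})=h(p_g)+2\{H(\nu_g)-h(p_g)\}=2\sum_{l=1}^3h(p_{g_l})-h(p_g).
\]
For $g\ge1$, the coefficient of $h(p_g)$ in $U(X^*)$ is therefore $2\sum_{g'>g}k_{g'g}\alpha_{g'}-\alpha_g+1=0$. Only the terms with $h(p_0)=1$ remain. \qed

Next we make the maximum depend on the last gate. For $1/3<\pi<1$, let $\widetilde h(\pi)$ be one third of the entropy of the distribution with two masses $(3\pi-1)/4$ and six masses $(1-\pi)/4$. Then $\widetilde h(1/2)=1=h(1/2)$, and
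\[
\widetilde h'(\pi)-h'(\pi)=\frac12\log\frac{\pi^2}{\pi^2-(2\pi-1)^2}.
\]
Hence $\widetilde h-h$ has the sign of $\pi-1/2$, and $\widetilde h'(1/2)=h'(1/2)$. Let $\widetilde U$ be the concave function obtained from $U$ by replacing $h(\pi_G)$ with $\widetilde h(\pi_G)$.

\begin{lemma}\label{le:sign}
If $\Sigma\subset\mathcal D$ is compact, convex and contains $X^*$, then $\sgn(\max_\Sigma\widetilde U-U^*)=\sgn(p_G-1/2)$.
\end{lemma}
\pf If $p_G>1/2$, then $\widetilde U(X^*)>U^*$. If $p_G=1/2$, then $X^*$ is stationary for $\widetilde U$ and $\widetilde U(X^*)=U^*$.

Let $p_G<1/2$ and $X\in\Sigma$. If $\pi_G(X)<1/2$, then $\widetilde U(X)<U(X)\le U^*$. Otherwise, let $X'$ be the point with $\pi_G=1/2$ on the segment from $X^*$ to $X$. At $X'$, the functions $U$ and $\widetilde U$ have the same value, which is less than $U^*$. They also have the same derivative along the segment, which is nonpositive. By concavity, $\widetilde U(X)\le\widetilde U(X')<U^*$. Compactness completes the proof. \qed

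\subsection{Realization by a Channel}
A mutual information is an output entropy minus an average of the entropies of the columns. The latter are irrational in general, so we must cancel them exactly. A number is called {\it dyadic} if it is rational with denominator a power of 2.

\begin{lemma}\label{le:real}
Let $\omega_1,\dots,\omega_R$ be positive rationals. For $i=1,\dots,n$ and $r=1,\dots,R$, let $V^{i,r}$ be a probability vector with dyadic entries whose length depends only on $r$. Put
\[
F(\bm\lambda)\triangleq\sum_r\omega_rH\Big(\sum_i\lambda_iV^{i,r}\Big).
\]
We can construct in polynomial time a rational channel with $2n$ inputs $i^+,i^-$, and rationals $\gamma,W>0$, with the following properties.
\begin{itemize}
\item[(i)] If $\lambda_i=\lambda'_{i^+}+\lambda'_{i^-}$, then $W\,I(\bm\lambda')\le F(\bm\lambda)+\gamma$. Equality holds if and only if $\lambda'_{i^+}=\lambda'_{i^-}$ for all $i$.
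\item[(ii)] For each $i$, a permutation of the outputs exchanges the columns $i^+$ and $i^-$ and fixes all other columns.
\item[(iii)] If the $n$ concatenated vectors $(V^{i,1},\dots,V^{i,R})$ are linearly independent, the channel satisfies the rank condition.
\end{itemize}
Moreover, $W$ can be increased to any larger rational without changing $\gamma$.
\end{lemma}
\pf The channel chooses a component channel with probability proportional to its weight. It outputs the name of the component together with the output of the component. If $W$ is the total weight, then $W\,I$ is the weighted sum of the mutual informations of the components. Adding a component with a single output increases $W$ and changes nothing else.

Component $r$ has weight $\omega_r$ and sends both $i^+$ and $i^-$ to $V^{i,r}$. These components contribute
\[
F(\bm\lambda)-\sum_i\lambda_i\sum_r\omega_rH(V^{i,r}).
\]
An {\it auxiliary component for $i$ with parameter $c$} has a binary output. The probability of output 1 is $c$ for $i^+$, is $1-c$ for $i^-$, and is $1/2$ for all other inputs. Its mutual information is at most $\lambda_i(1-h(c))$. Equality holds if $\lambda'_{i^+}=\lambda'_{i^-}$, and for $c=1$ only in that case.

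We split each entry of $V^{i,r}$ into powers of 2, removing one binary digit at a time. Splitting a mass $p$ into $p'$ and $p-p'$ raises the entropy by $p\,h(p'/p)$. For each split we add an auxiliary component for $i$ with weight $\omega_rp$ and parameter $p'/p$. The fully split vector $\widehat V^{i,r}$ has rational entropy. The total coefficient of $\lambda_i$ in the upper bound, apart from $F$, is now the rational number
\[
\gamma_i=(\text{total auxiliary weight for }i)-\sum_r\omega_rH(\widehat V^{i,r}).
\]
Put $\gamma=1+\max(0,\gamma_1,\dots,\gamma_n)$. For each $i$, add one more auxiliary component with parameter 1 and weight $\gamma-\gamma_i$. This proves (i).

For (ii), flip the outputs of the auxiliary components for $i$. For (iii), suppose that a combination of the columns with coefficients $t_{i^\pm}$ vanishes. Components $1,\dots,R$ give $t_{i^+}+t_{i^-}=0$ for all $i$. The last auxiliary component for $i$ then gives $t_{i^+}=0$. \qed

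\noindent{\bf Proof of Theorem \ref{th:hard}:} Take the circuit of Lemma \ref{le:coin}. We first enclose $X^*$ in a dyadic simplex.

Omit one entry of each $X^g$, so that $X$ has $k\le64G$ free coordinates. The atoms are affine in these coordinates, with dyadic coefficients of size $2^{O(G)}$. Errors in the $p_g$ grow by at most a factor 3 per gate. So for any $\epsilon=2^{-\poly(G)}$ we can compute in polynomial time a dyadic $\widehat X$ with $\|\widehat X-X^*\|<\epsilon$.

Let $\Sigma$ be the simplex with vertices $X_0=\widehat X-\epsilon\bm1$ and $X_j=X_0+2^s\epsilon\,e_j$, $j=1,\dots,k$. Here $e_j$ is the $j$-th unit vector and $s$ is the least integer with $2^s\ge2k$. Then $X^*\in\Sigma$. We choose $\epsilon<2^{-13}$, a power of 2, so small that all atoms are at least $2^{-13}$ on $\Sigma$.

(a) The function $\widetilde U$ is a weighted sum of entropies of distributions that depend affinely on $X$. Their values at the vertices of $\Sigma$ are dyadic, and their concatenations are linearly independent. Lemma \ref{le:real} gives a channel satisfying the rank condition, with capacity $(\max_\Sigma\widetilde U+\gamma)/W$. We take $W$ so large that $r=(U^*+\gamma)/W$ lies in $(0,1)$. By Lemma \ref{le:sign}, the capacity minus $r$ has the sign of $Z$.

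Now take the product of this channel with the binary erasure channel of capacity $1-r$. Capacities add under products, and the Kronecker product preserves linear independence of columns. This proves (a).

(b) We use the distributions that define $U$ at the vertices of $\Sigma$, together with one extra point. The extra point has the same distributions as $X_0$, except that $\pi_G(X_0)$ is replaced by $\pi_G(X_0)-\epsilon$. It violates the affine relation defining $\pi_G$, so the concatenated vectors are still linearly independent. In particular, the function $F$ of Lemma \ref{le:real} is strictly concave.

Let $\bm\lambda^\circ$ be the barycentric coordinate of $X^*$, with weight zero on the extra point. By Lemma \ref{le:U}, the derivative of $F$ at $\bm\lambda^\circ$ toward each vertex of $\Sigma$ is zero. Its derivative toward the extra point is $-\epsilon h'(p_G)=\epsilon x_G$, which has the sign of $Z$.

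If $Z>0$, the maximizer of $F$ must use the extra point, so its two inputs are of type I. If $Z\le0$, then $\bm\lambda^\circ$ is the unique maximizer, so these inputs are unused. The number $D(P^i\|Q^*)-C$ is the derivative of $I$ at the optimum toward input $i$. By Lemma \ref{le:real}(i) and (ii), it equals $\epsilon x_G/W$ for each of the two inputs. They are therefore of type II if $Z=0$ and of type III if $Z<0$. \qed

\section{Channels with Two or Three Equiprobable Outputs}
The channels above have entries with many digits. We now show that such entries are not the source of the hardness of (P2) and (P3).

A channel is {\it $k$-uniform} if each input is a $k$-element set $e$ of outputs and $P^e$ is uniform on $e$. With $u=kz$, condition (\ref{eq:KT}) becomes
\begin{align}
u>0,\quad\bm\mu\ge0,\quad u_j=\sum_{e\ni j}\mu_e,\quad\prod_{j\in e}u_j\ge1\ \text{ with equality if }\mu_e>0.\label{eq:KTk}
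\end{align}

\begin{theorem}\label{th:three}
\begin{itemize}
\item[(a)] For 2-uniform channels, (P2) is solvable in polynomial time.
\item[(b)] From an SLP with value $Z$, we can construct in polynomial time a 3-uniform channel with a specified input $e^*$ such that the following holds. If $Z>0$, then $e^*$ is of type I, and deleting it lowers the capacity. If $Z\le0$, then $e^*$ is of type III and all other inputs are of type I.
\end{itemize}
\end{theorem}

\subsection{Proof for Two Outputs}
Consider the graph on the outputs whose edges are the tight inputs. By (\ref{eq:KTk}) it has no isolated vertex. On a nonbipartite component we have $u_j=1$. On a bipartite component with sides of sizes $l$ and $l'$, the values of $u_j$ on the two sides are $t$ and $1/t$. Summing (\ref{eq:KTk}) over each side gives $lt=l'/t$.

Thus every $u_j^2$ is a fraction with numerator and denominator at most $d$. We recover it exactly by Lemma \ref{le:init}, and so we find the tight inputs. On each component, the equations $u_j=\sum_{e\ni j}\mu_e$ become rational after division by one of the $u_j$. Maximizing $\mu_e$ is then a rational linear program. \qed

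\subsection{Proof for Three Outputs}
Replacing $Z$ by $2Z-1$, we may assume that $Z\ne0$. Let the SLP have $D$ steps. All its values are at most $R=2^{2^D}$ in absolute value.

\subsubsection{Layered Quadratic Circuit}
We arrange variables in layers $0,1,\dots,T+D$, where $T$ is a sufficiently large constant multiple of $D$. Each variable $x_g$ in a layer $t\ge1$ has a quadratic form $q_g$ in the variables of layer $t-1$. This form has at most two terms, each of the shape $\pm x_ax_b$.

Each of the layers $0,\dots,T$ has one variable, and the form of each of the layers $1,\dots,T$ is the square of the preceding variable. The variable of layer $0$ is $x_0$. The variable of layer $T$ represents the constant 1. Layer $T+k$ represents 1 and the first $k$ results of the SLP. Copies, sums and differences are made quadratic by multiplying by the variable that represents 1. Let $x_{\rm out}$ be the variable that represents $Z$.

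In this proof, the constants in $O(\cdot)$ are bounded by fixed polynomials in the number of variables. They do not depend on an integer $M$, which we take to be a sufficiently large polynomial in that number.

\subsubsection{Sum of Exponentials}
Let $\mathcal F$ be the set of integer linear forms of $\ell_1$-norm at most 3 whose variables lie in two consecutive layers. It includes the zero form. A {\it triple} is a multiset of three members of $\mathcal F$ with sum zero. Let $m^0_\ell\ge1$ be the total number of occurrences of $\ell$ in triples.

The function $F_0(x)\triangleq\sum_{\ell\in\mathcal F}m^0_\ell e^{\ell(x)}$ is even in each variable and is invariant under permutations within a layer. Let $\widehat q_g$ be $q_g$ with each $x_a$ replaced by $\sinh x_a$. We define
\[
F(x)\triangleq MF_0(x)-2\sinh x_0-8\sum_{g\ne0}\sinh(x_g)\,\widehat q_g(x).
\]
Expanding the hyperbolic sines gives $F=\sum_{\ell\in\mathcal F}m_\ell e^{\ell}$, with integers $m_\ell=Mm^0_\ell+O(1)\ge M/2$.

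The linear part of $F$ at 0 is $\sum_\ell m_\ell\ell=-2x_0$. Using only the forms $\pm x_g$, we get
\[
F(x)-F(0)=\sum_\ell m_\ell\big(e^{\ell(x)}-1-\ell(x)\big)-2x_0\ge\frac M2\sum_gx_g^2-2|x_0|.
\]
So $F$ has a minimizer $\bar x\ne0$, and $\|\bar x\|\le4/M$.

\begin{lemma}\label{le:out}
We have $\sgn\bar x_{\rm out}=\sgn Z$.
\end{lemma}
\pf Let $s_t$ be the maximum norm of $\bar x$ on layer $t$, with $s_{T+D+1}=0$. Let $x_g$ lie in layer $t\ge1$, and let $\ell_g$ denote the coefficient of $x_g$ in $\ell$. By symmetry, $c_t\triangleq\sum_\ell m^0_\ell\ell_g^2\ge2$ depends only on $t$.

We have $\partial_g^2F_0=\sum_\ell m^0_\ell\ell_g^2\cosh\ell$. The forms with $\ell_g\ne0$ involve only the layers $t-1,t,t+1$. Also, $\partial_gF_0=0$ when $x_g=0$. Integrating in $x_g$, we see that $\partial_gF(\bar x)=0$ becomes
\begin{align}
Mc_t\bar x_g\big\{1+O(s_{t-1}^2+s_t^2+s_{t+1}^2)\big\}=8q_g(\bar x)+O(s_{t-1}^4+s_{t-1}^2s_t^2+s_ts_{t+1}).\label{eq:stat}
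\end{align}
The last error term is the reaction of layer $t+1$.

Choose $g$ with $|\bar x_g|=s_t$. Since all $s_t\le4/M$, the term $O(s_ts_{t+1})$ can be absorbed into the left-hand side. This gives $Mc_ts_t=O(s_{t-1}^2)$, and in particular $s_t\le s_{t-1}^2$ for all $t\ge1$. Substituting these bounds into (\ref{eq:stat}), we obtain
\begin{align}
\bar x_g=\kappa_t\big\{q_g(\bar x)+O(s_{t-1}^4)\big\},\qquad\kappa_t\triangleq\frac8{Mc_t}\le1.\label{eq:gate}
\end{align}

Since $\bar x\ne0$ and $s_t\le s_{t-1}^2$, we have $\bar x_0\ne0$. By (\ref{eq:gate}), the value $\sigma_T$ of the variable in layer $T$ satisfies $0<\sigma_T\le2^{-2^T}$. For $t>T$, put $\sigma_t=\kappa_t\sigma_{t-1}^2$. Let $\delta_t$ be the largest absolute difference, in layer $t$, between $\bar x_g/\sigma_t$ and the integer that $x_g$ represents. Then $\delta_T=0$. As long as $\delta_{t-1}\le1$, (\ref{eq:gate}) gives
\[
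\delta_t\le6R\,\delta_{t-1}+O(R^4\sigma_T^2).
\]
We have $D(6R)^DR^4=2^{O(D2^D)}$ with an absolute constant. By the choice of $T$, all $\delta_t$ therefore stay below $1/2$. Since $Z$ is a nonzero integer, the lemma follows. \qed

\subsubsection{Construction of the Channel}
The output alphabet consists of $m_\ell$ copies of each $\ell\in\mathcal F$. The inputs are all 3-element sets of outputs whose forms sum to zero. Both alphabets have polynomial size.

\begin{lemma}\label{le:mult}
For this channel, (\ref{eq:KTk}) holds with $u_j=e^{\ell(\bar x)}$ for each copy $j$ of $\ell$, and with all $\mu_e>0$.
\end{lemma}
\pf Every product in (\ref{eq:KTk}) equals 1. Let $\chi_\tau(\ell)$ be the multiplicity of $\ell$ in the triple $\tau$. It suffices to find $\mu_\tau>0$ with
\begin{align}
\sum_\tau\mu_\tau\chi_\tau(\ell)=m_\ell e^{\ell(\bar x)},\qquad\ell\in\mathcal F.\label{eq:cover}
\end{align}
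Indeed, we can then spread $\mu_\tau$ uniformly over the inputs whose forms make up $\tau$.

The choice $\mu_\tau=M$ leaves the residual $r_\ell=m_\ell e^{\ell(\bar x)}-Mm^0_\ell$. It is $O(1)$ because $\|\bar x\|\le4/M$. Since $\bar x$ is stationary and $\sum_\ell m^0_\ell\ell=0$, we have $\sum_\ell r_\ell\ell=0$. Subtracting a multiple of any $\chi_\tau$ preserves this identity.

We clear the residual at the forms $\ell$ of norm 3, and then at those of norm 2, by triples $\{\ell,-\ell',-\ell''\}$ in which $\ell'$ and $\ell''$ have smaller norm. Next we clear it at the forms $-x_g$ by the triples $\{-x_g,x_g,0\}$, and at the zero form by $\{0,0,0\}$. These four rounds use coefficients of size $O(1)$.

The remaining residual is supported on the linearly independent forms $x_g$, so it is zero. Thus (\ref{eq:cover}) has a solution with $\mu_\tau=M+O(1)>0$. \qed

Finally, we add an input $e^*$ consisting of one copy of $-x_{\rm out}$ and two copies of $0$. Its product in (\ref{eq:KTk}) is $e^{-\bar x_{\rm out}}$.

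If $Z<0$, this product exceeds 1 by Lemma \ref{le:out}. The solution of Lemma \ref{le:mult} then remains valid, so $e^*$ is of type III and all other inputs are of type I. If $Z>0$, the unique solution of (\ref{eq:dual}) violates the new constraint. The capacity then increases strictly, so every optimal input distribution uses $e^*$. This proves Theorem \ref{th:three}(b). \qed

\subsection{Consequences}
\noindent{\bf Proof of Theorem \ref{th:main}:} The upper bounds are Theorem \ref{th:exact}. PosSLP reduces to (P1) by Theorem \ref{th:hard}(a), and to (P2) by Theorem \ref{th:hard}(b) or Theorem \ref{th:three}(b). It reduces to (P3) by comparing the channel of Theorem \ref{th:three}(b) with and without $e^*$. \qed

A {\it correct dropping rule} takes a channel and returns an input that is not of type I, or reports that there is none.

\begin{corollary}\label{cor:drop}
There is a correct dropping rule that uses polynomially many arithmetic operations. There is one that runs in polynomial time if and only if PosSLP is in P. This remains true for 3-uniform channels.
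\end{corollary}
\pf Theorem \ref{th:exact} gives the rule, and it runs in polynomial time if PosSLP is in P. Conversely, on the channel of Theorem \ref{th:three}(b), any correct rule returns $e^*$ if and only if $Z\le0$. \qed

\section{Conclusion and Future Work}
We determined the complexity of exact channel capacity. A recurrence of quadratic programs, of the same form as the SEB problem, converges doubly exponentially for every rational channel. It decides the capacity and the types of all symbols in polynomially many arithmetic operations. Conversely, each of these decisions is as hard as any decision that can be made with polynomially many arithmetic operations. The hardness persists in general position and, for (P2) and (P3), with only three equiprobable outputs per input.

We have not optimized the polynomial bounds, and we do not claim that the algorithm is practical. It remains open whether (P1) is PosSLP-hard for 3-uniform channels. It would also be interesting to extend Theorem \ref{th:exact} to the rate-distortion function, where the constraint matrix depends on an unknown slope.

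\end{document}
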